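\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\large\textbf{Bayesian Group Selection in Logistic Regression at the Minimax Signal Strength, with Groups Larger Than the Sample}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study posterior group selection in logistic regression with $n$ observations and $r$ groups of size $g$, where $\log n\lesssim\log r$. Lee and Cao proved strong selection consistency when each of the $s$ active groups has squared norm at least of order $sg\log r/n$ and the active dimension is at most $(n/\log r)^{1/4}$. We lower the signal requirement to the minimax order $(\log r+\sqrt{g\log r})/n$. With a Jeffreys slab, this holds for every fixed design that they allow. For correlated Gaussian designs, a narrow normal slab attains the same order with an active dimension proportional to $n$. If the covariance is known, no separate condition on the dimension and no cap on the model size are needed, and each group may contain far more than $n$ covariates. For identity covariance this last prior is that of Lee and Cao with different hyperparameters. We also show that their diffuse slab cannot attain the minimax order for growing groups.
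\end{abstract}

\section{Introduction}

Let $E_1,\ldots,E_n$ be independent binary responses with
\[
P(E_i=1\mid x_i,\beta)=\psi(x_i^T\beta),\qquad \psi(s)=\frac{e^s}{1+e^s},
\]
and let the $p$ covariates be divided into known groups $G_1,\ldots,G_r$. The task is to find the set $t$ of groups on which the true coefficient $\beta_0$ does not vanish. Groups can be large: a brain region in an MRI study may contain more voxels than there are subjects. We ask how strong a group must be, and how large it may be, for a posterior to select it.

Frequentist methods for this model include the group lasso of Meier et al.\ (2008). The benchmark for signal strength comes from the Gaussian sequence model. There, Butucea et al.\ (2023) showed that exact selection among $r$ groups of size $g$ becomes possible at squared signal-to-noise ratio of order $\log r+\sqrt{g\log r}$. When $g\gg\log r$, this is far below $g$, the order of the squared error of maximum likelihood within one group. Ingster et al.\ (2010) studied the corresponding gap between detection and estimation in linear regression.

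Among Bayesian results, Xu and Ghosh (2015) and Yang and Narisetty (2020) treat groups in linear models. For logistic regression, Lee and Cao (2019), building on Narisetty et al.\ (2019), proved that the posterior probability of $t$ tends to one. Besides regularity conditions, they assume
\begin{equation}\label{LC}
n\min_{j\in t}\|\beta_{0,G_j}\|_2^2\gtrsim |G_t|\,\Lambda_{|t|}\log r,\qquad |G_t|\le m_n\le (n/\log r)^{1/4}.
\end{equation}
Here $|G_t|$ is the number of covariates in active groups, $\Lambda_{|t|}$ is an upper sparse eigenvalue, and the posterior is restricted to models of dimension at most $m_n$. The sharpest later results that we know concern ungrouped covariates. With $s$ active variables, Lee et al.\ (2025) need squared coefficients of order $\log p/n$ and $s^3\log p=o(n)$, using a fractional posterior and an empirical prior. Li and Lu (2026) reach the same signal order for ordinary posteriors when $s^2\log p=o(n)$ and $s^3=o(n\log p)$. For a group with $g$ nonzero entries, these results require a squared norm of order $g\log p/n$.

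In this paper we prove strong selection consistency at the order $(\log r+\sqrt{g\log r})/n$. Theorem \ref{thm:fixed} covers fixed correlated designs, including all those of Lee and Cao (2019), and adapts to the size of each group. Theorem \ref{thm:gauss} covers correlated Gaussian designs. It allows an active dimension proportional to $n$ when the covariance is unknown, a range in which Wilks' approximation fails (Sur et al., 2019). When the covariance is known, it allows groups of size up to order $n^2/\log r$. Two short propositions show that the signal order is optimal and that a change of prior is necessary to reach it.

Section \ref{sec:prelim} defines the priors, Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
A model is a set $k\subseteq[r]=\{1,\ldots,r\}$. We write $G_k=\bigcup_{j\in k}G_j$, and $k\triangle t$ for the symmetric difference. Subscripts $G_k$ select subvectors, columns of the design matrix $X$, and principal submatrices. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\one$ is the vector of ones. Scalar functions act on vectors coordinatewise. The letter $C$ denotes an absolute constant whose value may change. Throughout, $r\ge3$, $t\neq\emptyset$, and
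\[
L=\log(r\vee n),\quad g_j=|G_j|,\quad \omega_j=L+\sqrt{g_jL},\quad g=\max_j g_j,\quad \omega=\max_j\omega_j .
\]

\subsection{Model Specification}
Let $\cL$ be the log likelihood and $H_n(\beta_{G_k})$ its negative Hessian in model $k$. Each prior draws a model $Z$, sets the coefficients outside $G_Z$ to zero, and draws the others from a slab. Where a cap is used, $\cM$ denotes a collection of models such that
\[
t\in\cM,\qquad |G_k|+|k|L\le M\quad\text{for all }k\in\cM .
\]
The tuning constants are $A\ge1$ and $\varepsilon\in(0,1)$, and we put $a=\varepsilon L/\omega$.

\medskip\noindent\textbf{Prior (P1)} For $k\in\cM$,
\[
\pi(Z=k,d\beta_{G_k})\propto w_k\det\{H_n(\beta_{G_k})/(2\pi)\}^{1/2}d\beta_{G_k},\qquad
w_k=\exp\Big\{-\frac12\sum_{j\in k}(g_j+A\omega_j)\Big\}.
\]

\noindent\textbf{Prior (P2)} For all $k\subseteq[r]$, with $\Sigma$ the covariance of the covariates,
\[
\pi(Z=k)\propto e^{-8L|k|},\qquad \beta_{G_k}\mid Z=k\sim N\big(0,(a/n)(\Sigma_{G_k})^{-1}\big).
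\]

\noindent\textbf{Prior (P3)} For $k\in\cM$, with $a_d=an/(n-d)$,
\[
\pi(Z=k)\propto e^{-8L|k|},\qquad \beta_{G_k}\mid Z=k\sim N\big(0,a_{|G_k|}(X_{G_k}^TX_{G_k})^{-1}\big).
\]

No prior depends on the responses, and the likelihood is not tempered. Prior (P1) is proper when each $X_{G_k}$ has full column rank (Ibrahim and Laud, 1991). Jeffreys' density is classically used to cancel the determinant in a marginal likelihood (Rissanen, 1996) and to remove a first-order bias (Firth, 1993). The weights $w_k$ follow the penalties of Birg\'e and Massart (2001).

When $\Sigma=I$, Prior (P2) is the group spike and slab prior of Lee and Cao (2019), with slab variance $\tau^2=a/n$ and inclusion odds $e^{-8L}$. They take $n\tau^2\gtrsim r^2$, whereas here $n\tau^2<1$. Prior (P3) is of the type of Zellner (1986), and its factor $n/(n-d)$ cancels a drift in the Bayes factors. Narrow normal priors were used to derive score tests by Goeman et al.\ (2006). Their use here also draws on Brillinger's (1982) observation that, with Gaussian covariates, a linear fit identifies the direction of $\beta_0$.

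\section{Main results}\label{sec:main}

Put $\mu_i=\psi(x_i^T\beta_0)$, $\sigma_i^2=\mu_i(1-\mu_i)$ and $\|h\|_H^2=\sum_i\sigma_i^2(x_i^Th)^2$. We use one of two design conditions, together with one of two signal conditions.

\medskip\noindent\textbf{Condition (A1)} The design is fixed. For all $k\in\cM$ and all $h$ supported on $G_{k\cup t}$,
\[
n\lambda\|h\|_2^2\le\|h\|_H^2,\qquad \max_i|x_i^Th|\le\zeta\|h\|_H,\qquad \sum_i\sigma_i^2(x_i^Th)^4\le\kappa^2\|h\|_H^4 .
\]
The positive numbers $\lambda,\zeta,\kappa$ may depend on $n$, with $\zeta^2M\to0$ and $\kappa^2M^2=o(L)$.

\smallskip\noindent\textbf{Condition (A2)} The $x_i$ are independent $N_p(0,\Sigma)$ vectors, $\lambda_{\min}(\Sigma)\ge\lambda>0$, and $\beta_0^T\Sigma\beta_0\le B^2$.

\smallskip\noindent\textbf{Condition (A3)} $n\lambda\|\beta_{0,G_j}\|_2^2\ge c_0\,\omega_j$ for all $j\in t$.

\smallskip\noindent\textbf{Condition (A4)} $n\lambda\|\beta_{0,G_j}\|_2^2\ge c_0\,\omega$ for all $j\in t$.
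\medskip

Condition (A1) follows from the assumptions of Lee and Cao (2019). They have bounded entries, a constant $\lambda$, and $\log n\lesssim\log r=o(n)$. Take $\cM=\{k:|G_k|\le m_n\}$ and $M=m_n(1+L)$. The Cauchy--Schwarz inequality allows $\kappa^2=\zeta^2=O(m_n/n)$. By \eqref{LC}, $\zeta^2M\lesssim m_n^2L/n\to0$ and $\kappa^2M^2/L\lesssim m_n^3L/n\to0$. Their upper bounds on the eigenvalues and on $\|\beta_0\|_2$ are not needed.

Condition (A2) bounds the variance of the true log odds. It does not bound the largest eigenvalue of $\Sigma$, so it covers equicorrelated covariates.

Condition (A3) replaces $|G_t|\Lambda_{|t|}\log r$ in \eqref{LC} by $\omega_j\le2\sqrt{g_j}\,L$. In the setting of Lee and Cao it is never of larger order, and it is of smaller order whenever $|G_t|\to\infty$. Conditions (A3) and (A4) agree for groups of equal size.

\begin{theorem}[Strong selection consistency for fixed designs]\label{thm:fixed}
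There is an absolute constant $A_*$ such that, for each fixed $A\ge A_*$, under Prior {\rm(P1)} and Conditions {\rm(A1)} and {\rm(A3)} with $c_0=4A$,
\[
\pi(Z=t\mid E)\overset{P}{\longrightarrow}1\quad\text{as }n\to\infty.
\]
\end{theorem}

The proof expands the likelihood around $\beta_0$, which limits the dimension. The next theorem uses no such expansion and is nonasymptotic.

\begin{theorem}[Strong selection consistency for Gaussian designs]\label{thm:gauss}
There is an absolute constant $\varepsilon_*>0$ with the following property. For $0<\varepsilon\le\varepsilon_*$ and $B>0$ there are $c_0,c_1>0$, depending only on $(\varepsilon,B)$, such that Conditions {\rm(A2)} and {\rm(A4)} imply
\[
\bbE\,\pi(Z\ne t\mid E,X)\le \frac{C}{r\vee n}
\]
in each of two cases: {\rm(i)} the prior is {\rm(P2)}; {\rm(ii)} the prior is {\rm(P3)} and $M\le c_1n$.
\end{theorem}

In case (i) the posterior ranges over all $2^r$ models. The only limit on the dimension is $|t|\omega\lesssim n$, which is already implied by (A2) and (A4). For example, take $\Sigma=I$, $r=n$, groups of size $n^{3/2}$, and $n^{1/5}$ active groups of squared norm $n^{-1/5}$. The posterior then recovers $t$, although the true model has $n^{1.7}$ coefficients.

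The signal order of the sequence model is also necessary here. The proof is the standard second moment argument, as in Ingster et al.\ (2010).

\begin{proposition}[Lower bound]\label{prop:lower}
Let all groups have size $g$. Let the $x_i$ be independent, possibly deterministic, with $\sum_i\bbE\,x_{iG_j}x_{iG_j}^T\preceq n\Lambda I$ for all $j$. There is an absolute $c>0$ such that, if $0<n\Lambda\rho^2\le c(\log r+\sqrt{g\log r})$, then every possibly randomized selector $\hat t$ has $P(\hat t=t)\le r^{-1/4}$ for some $\beta_0$ with one active group of norm $\rho$.
\end{proposition}

A draw from a posterior is such a selector. Both theorems are therefore optimal up to constants for equal groups, when $\log n\lesssim\log r$ and $\Lambda/\lambda$ is bounded. A diffuse slab misses this order even with one active group.

\begin{proposition}[Failure of diffuse slabs]\label{prop:diffuse}
Let $t=\{j\}$, let $g_j,r\to\infty$, and let {\rm(A1)} hold with $\lambda$ fixed. Use the slab $N(0,\tau^2I)$ with $n\tau^2\ge r$, and include groups independently with probability at most $1/2$. If $\|X\beta_0\|_2^2=o(g_j\log r)$, then $\pi(Z=t\mid E)/\pi(Z=\emptyset\mid E)\to0$ in probability.
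\end{proposition}

\section{Discussion}\label{sec:disc}

The narrow slab works for the following reason. An irrelevant column changes the log marginal likelihood by $O(a)$, but by only $O(a^2)$ on average. A whole irrelevant group therefore contributes $O(a^2g+a\sqrt{gL}+aL)=O(L)$, while a group of norm $\rho$ contributes order $an\rho^2$. The main step in the proof is to show that this cancellation persists in the presence of many other correlated groups.

Our results concern orders, and the constants are not sharp. Theorem \ref{thm:gauss} relies on Gaussian covariates and uses the largest group size. Its slabs shrink strongly, so the coefficients should be estimated separately after selection. We do not know whether an ordinary posterior attains the minimax order for general fixed designs when the active dimension is proportional to $n$.

\section*{Supplementary Material}

We use the following standard facts.
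\begin{enumerate}
\item[(F1)] (Klein and Rio, 2005.) Let $W=\sup_e\sum_i F_{i,e}(E_i)$, with $e$ in a countable set. Suppose the summands are centred and bounded by $\zeta$, and each sum has variance at most one. Then
$P(|W-\bbE W|>y)\le2\exp\{-y^2/(2+4\zeta\bbE W+3\zeta y)\}$.
\item[(F2)] For a standard normal vector $N$, $\operatorname{Var}F(N)\le\bbE\|\nabla F(N)\|^2$. If $F$ is $\delta$-Lipschitz, then $\log\bbE e^{F(N)}\le\bbE F(N)+\delta^2/2$. For the uniform law on a sphere of radius $\rho$ in $\bbR^g$, the latter bound holds with $C\delta^2\rho^2/g$ in place of $\delta^2/2$ (Vershynin, 2018, Chapter 5).
\item[(F3)] Each of the following has probability at least $1-2e^{-u}$. First, $|\chi^2_d-d|\le2\sqrt{du}+2u$ (Laurent and Massart, 2000). Second, all singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+\sqrt{2u}$ of $\sqrt{n_1}$ (Davidson and Szarek, 2001).
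\item[(F4)] Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). A density on $\bbR$ equal to $e^{-s^2/2}$ times a log-concave function has variance at most one. For both, see Brascamp and Lieb (1976).
\end{enumerate}
We write $\Delta=|k\triangle t|$ and note that
\begin{equation}\label{count}
\sum_{k\neq t}e^{-2\Delta L}\le\sum_{i\ge1}r^ie^{-2iL}\le2e^{-L}.
\end{equation}
As in Lee and Cao (2019) and Li and Lu (2026), we compare $k$ and $t$ inside $k\cup t$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
All claims hold for large $n$, uniformly in $k\in\cM\setminus\{t\}$. Put $\Omega=\sum_{j\in k\triangle t}\omega_j\ge\Delta L$. On the vectors supported on $G_{k\cup t}$, use coordinates that are orthonormal for $\|\cdot\|_H$. The form $h\mapsto x_i^Th$ is then represented by a vector $z_i$, with $\|z_i\|\le\zeta$ and $\sum_i\sigma_i^2z_iz_i^T=I$. The score is $\xi=\sum_i(E_i-\mu_i)z_i$.

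For $l\subseteq k\cup t$, let $V_l$ be the subspace supported on $G_l$ and $P_l$ the orthogonal projection onto it. The statistic $Q_l=\|P_l\xi\|^2$ does not depend on $k$. By (A1) and (A3), the vector $b=(I-P_k)\beta_0$ satisfies
\begin{equation}\label{bsize}
\|b\|^2\ge4A\sum_{j\in t\setminus k}\omega_j .
\end{equation}

We first control the score. For a projection $P$ of rank $d$, apply (F1) to $W=\|P\xi\|$. Since $\bbE W^2=d\le2M$ and $\zeta^2M\to0$, integrating the tail gives $\operatorname{Var}W\le C$, and hence $|\bbE W-\sqrt d|\le C$. Taking $y=2\sqrt u$ in (F1),
\begin{equation}\label{conc}
P\big(|W-\sqrt d|>3\sqrt u\big)\le2e^{-u},\qquad L\le u\le6M .
\end{equation}
For $l\subsetneq l'\subseteq k\cup t$, let $q=|l\triangle t|\vee|l'\triangle t|$. Across all $k$, at most $4r^{2q}$ pairs have a given $q$. Apply \eqref{conc} to $P_{l'}-P_l$ with $u=3qL$, and to the projection onto $b$ with $u=3\Delta L$. With probability tending to one, for all such pairs and all $k$,
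\begin{equation}\label{event}
\Big|\sqrt{Q_{l'}-Q_l}-\sqrt{|G_{l'\setminus l}|}\Big|\le3\sqrt{3qL},\qquad |b^T\xi|\le4\|b\|\sqrt{3\Delta L}.
\end{equation}
We work on this event. The pair $(\emptyset,k\cup t)$ has $qL\le M$, so $\|\xi\|\le7\sqrt M$.

List $k\triangle t$ as $j_1,\ldots,j_\Delta$ by decreasing group size, and form the blocks $\{j_i:2^m\le i<2^{m+1}\}$. Move from $t$ to $k$ one block at a time, first adding its groups in $k\setminus t$ and then deleting its groups in $t\setminus k$. A move in block $m$ has $q\le2^{m+1}$ and changes the dimension by at most $2^mg_{j_{2^m}}$. By \eqref{event}, it changes $Q_l-|G_l|$ by at most $C2^m\omega_{j_{2^m}}$. Monotonicity gives $\sum_m2^m\omega_{j_{2^m}}\le2\Omega$, so
\[
Q_k-Q_t\le|G_k|-|G_t|+C\Omega .
\]

For $l\in\{k,t\}$, let $\xi_l$ be the point of $\cA_l=V_l-\beta_0$ nearest to $\xi$, and let $\varrho_l=\|\xi-\xi_l\|$. Then $\varrho_t=\|(I-P_t)\xi\|$ and $\varrho_k=\|(I-P_k)\xi+b\|$. Hence
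\[
\varrho_t^2-\varrho_k^2=Q_k-Q_t-2b^T\xi-\|b\|^2\le|G_k|-|G_t|+C\Omega-\tfrac34\|b\|^2 .
\]
The pairs $(t,k\cup t)$ and $(k,k\cup t)$ in \eqref{event} give $\sqrt L(\varrho_t+\varrho_k)\le C\Omega+\|b\|^2$.

The posterior probability of $l$ is proportional to $w_l\cI_l$, where
\[
\cI_l=\int e^{\cL(\beta_{G_l})-\cL(\beta_0)}\det\{H_n(\beta_{G_l})/(2\pi)\}^{1/2}d\beta_{G_l}.
\]
Lemma \ref{lem:laplace} and the last two bounds yield
\[
\cI_k/\cI_t\le e^{-1000AM}+\exp\big\{\tfrac12\big(|G_k|-|G_t|+C_1\Omega-\tfrac12\|b\|^2\big)\big\},
\]
with $C_1$ absolute. Since $w_k/w_t\le1/w_t\le e^{2AM}$, \eqref{bsize} gives
\[
\frac{\pi(Z=k\mid E)}{\pi(Z=t\mid E)}\le e^{-998AM}+e^{-(A-C_1)\Omega/2}.
\]
Take $A_*=C_1+4$. The sum over $k$ tends to zero, by \eqref{count} and $|\cM|\le2e^M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We add one column at a time, as in the cavity method (Talagrand, 2011). Here and in Lemmas \ref{lem:basic}--\ref{lem:signal}, $\varepsilon_*$ is a sufficiently small absolute constant. Note that $a\le\varepsilon$ and $a^2g\le\varepsilon^2L$.

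Put $y_i=2E_i-1$, $\theta(s)=\tanh(s/2)$, $f=2\psi=1+\theta$ and $\ell=\log f$. For a positive semidefinite $n\times n$ matrix $K$, let
\[
m(K)=\bbE\prod_{i=1}^nf(\eta_i),\qquad \eta\sim N_n(0,K).
\]
Equip $\bbR^p$ with the inner product $e^T\Sigma e'$, and put $z(e)=(y_ix_i^Te)_{i\le n}$. For a subspace $V$ with orthonormal basis $e_1,\ldots,e_d$, let $U_V=[z(e_1),\ldots,z(e_d)]$, and let $P_V$ be the projection onto its column space. Define
\[
K_V=(a/n)U_VU_V^T\ \text{ in case (i)},\qquad K_V=a_dP_V\ \text{ in case (ii)},\qquad m_V=m(K_V).
\]
These do not depend on the basis. If $V_k$ is the subspace supported on $G_k$, the marginal likelihood of model $k$ is $2^{-n}m_{V_k}$.

Up to the signs of its rows, $U_V$ is a standard Gaussian matrix. Moreover, for a unit vector $e$,
\begin{equation}\label{null}
e\perp V,\ e\perp\beta_0\quad\Longrightarrow\quad z(e)\sim N_n(0,I)\text{ independently of }U_V,
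\end{equation}
because $Xe$ is then standard normal and independent of $(y,U_V)$.

In case (i), put $S=n/\omega$ and $\cM=\{k:|k|\le S\}$. Taking $c_0\ge B^2$, Conditions (A2) and (A4) give $1\le|t|\le S$. We show that models outside $\cM$ are negligible. For fixed $\beta$,
\[
\bbE f(y_ix_i^T\beta)=1+\bbE\,\theta(x_i^T\beta)\theta(x_i^T\beta_0)\le1+|\gamma|/2,
\]
where $\gamma$ is the inner product of $\beta$ with the unit vector along $\beta_0$. To see the inequality, condition on $x_i^T\beta_0$ and use that $\theta$ is odd, $\frac12$-Lipschitz and bounded by one. Under the slab, $\gamma$ is centred normal with variance at most $a/n$. Thus $\bbE m_{V_k}\le2e^{an/8}=2e^{\varepsilon SL/8}$ for every $k$. Since $m_{V_\emptyset}=1$,
\[
\bbE\,\pi(|Z|>S\mid E,X)\le2e^{\varepsilon SL/8}\sum_{i>S}e^{-7iL}\le4e^{-L}.
\]
In case (ii), put $S=M/L$ and take $c_1\le1/8$. In both cases $1\le S\le n/L$, all $k\in\cM$ have $|k|\le S$, and $|\cM|\le2e^{SL}$.

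From now on, subspaces are deterministic and have dimension $d\le2Sg$ in case (i) and $d\le2M$ in case (ii). In case (i) we have $ad/n\le2\varepsilon$. There we call $V$ \emph{regular} if $J=K_V-(ad/n)I$ satisfies
\begin{equation}\label{regular}
[J]:=\|J\|^2+\max_i|J_{ii}|+|\one^TJ\one|/n\le C_2a,
\end{equation}
with $C_2$ from Lemma \ref{lem:regular}. In case (ii) we have $d+1\le n/2$, and we call every $V$ regular. In both cases regularity implies $\|K_V\|\le1$.

Fix $k\in\cM\setminus\{t\}$ and let $V_k^+=V_k+\bbR\beta_0$. Choose increasing chains of subspaces from $V_t$ to $V_{k\cup t}$ and from $V_k^+$ to $V_{k\cup t}$, raising the dimension by one at each step. Each chain has at most $g\Delta$ steps, and every member contains $\beta_0$. Let $\mathcal G$ be the event that all chain members and all $V_k$ are regular. In case (i), $Sg\le n\omega/L\le n^2$, so Lemma \ref{lem:regular} gives $P(\mathcal G^c)\le Cn^3e^{-5SL}\le Ce^{-L}$.

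Apply Lemma \ref{lem:null} along each chain by successive conditioning, attaching to each factor the indicator that the preceding subspace is regular. This gives
\[
\bbE\Big(1_{\mathcal G}\frac{m_{V_{k\cup t}}}{m_{V_t}}\Big)\vee\bbE\Big(1_{\mathcal G}\frac{m_{V_k^+}}{m_{V_{k\cup t}}}\Big)\le e^{Ca^2g\Delta}\le e^{\Delta L/2}.
\]
Let $\rho_k$ be the distance from $\beta_0$ to $V_k$. By Markov's inequality, Lemma \ref{lem:signal} and \eqref{count}, with probability at least $1-Ce^{-L}$, for all $k\in\cM\setminus\{t\}$,
\[
m_{V_k^+}/m_{V_t}\le e^{5\Delta L},\qquad m_{V_k}/m_{V_k^+}\le\exp(\Delta L-c_Ban\rho_k^2).
\]
The second bound is trivial when $k\supseteq t$. Conditions (A2) and (A4) give $an\rho_k^2\ge c_0\varepsilon L|t\setminus k|$. If also $c_0\ge16/(c_B\varepsilon)$, then
\[
\log\frac{\pi(Z=k\mid E,X)}{\pi(Z=t\mid E,X)}\le-8L(|k\setminus t|-|t\setminus k|)+6\Delta L-16L|t\setminus k|=-2\Delta L .
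\]
Summing with \eqref{count} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $P_0$ be the law of the data when $\beta_0=0$. Let $P_j$ be the law when only group $j$ is active and its coefficient $\gamma$ is uniform on the sphere of radius $\rho$. With $\gamma'$ an independent copy of $\gamma$, the inequality $1+s\le e^s$ gives
\[
\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0\le\bbE e^{F(\gamma,\gamma')},\qquad F(\gamma,\gamma')=\sum_i\bbE_{x_i}\theta(x_{iG_j}^T\gamma)\theta(x_{iG_j}^T\gamma').
\]
Put $v=n\Lambda\rho^2$. By Cauchy--Schwarz, $|F|\le v/4$ and $F$ is $v/(4\rho)$-Lipschitz in $\gamma$. It is also odd in $\gamma$. By (F2), the integral is at most $\exp\{C\min(v,v^2/g)\}\le r^{1/2}$ for small $c$. Therefore
\[
\frac1r\sum_jP_j(\hat t=\{j\})\le r^{-3/4}\sum_jP_0(\hat t=\{j\})^{1/2}\le r^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diffuse}]
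Use the coordinates from the proof of Theorem \ref{thm:fixed} on $V_t$. Since $\bbE\|\xi\|^2=g_j$ and $\operatorname{Var}\|\xi\|\le C$, we have $\|\xi\|\le7\sqrt{g_j}$ with probability tending to one. Bound \eqref{growth} below, with $R=100\sqrt{g_j}$, then gives $\int e^{\xi^Th-D(h)}dh\le e^{Cg_j}$. The marginal likelihood of $t$ is thus at most $e^{\cL(\beta_0)+Cg_j}(n\lambda\tau^2)^{-g_j/2}$. For the empty model,
\[
\cL(0)-\cL(\beta_0)\ge-(E-\mu)^TX\beta_0-\|X\beta_0\|_2^2/8=o_P(g_j\log r).
\]
The log posterior ratio is at most $-\{1/2-o_P(1)\}g_j\log r$.
\end{proof}

\begin{lemma}\label{lem:laplace}
In the setting of the proof of Theorem \ref{thm:fixed}, there is a sequence $\epsilon_n\to0$, independent of $k$, such that $\|\xi\|\le7\sqrt M$ implies
\[
\cI_k/\cI_t\le e^{-1000AM}+\exp\big[\tfrac12(\varrho_t^2-\varrho_k^2)+\epsilon_n\{L+\sqrt L(\varrho_t+\varrho_k)\}\big].
\]
\end{lemma}

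\begin{proof}
Implied constants in this proof may depend on $A$. Put $R=100\sqrt{AM}$ and $\delta=\kappa M=o(\sqrt L)$. Both $\zeta R$ and $\kappa R$ tend to zero. Write $\cL(\beta_0+h)-\cL(\beta_0)=\xi^Th-D(h)$, so that $\nabla^2D(h)=\sum_i\psi'(x_i^T\beta_0+z_i^Th)z_iz_i^T$. Fix $l\in\{k,t\}$ and let $d=|G_l|\le M$. Invariance of Jeffreys' measure gives
\[
\cI_l=(2\pi)^{-d/2}\int_{\cA_l}\exp\{\xi^Th-D(h)+\mathcal J(h)\}\,dh,
\]
where $2\mathcal J(h)$ is the log determinant of the form $\nabla^2D(h)$ on $V_l$.

Since $|\psi''|\le\psi'$, we have $e^{-\zeta\|h\|}I\preceq\nabla^2D(h)\preceq e^{\zeta\|h\|}I$. With convexity of $D$, this gives
\begin{equation}\label{growth}
D(h)\ge\|h\|\min(\|h\|,R)/3,
\end{equation}
and also $\mathcal J(h)\le d\zeta\|h\|/2\le\sqrt M\|h\|$. For $\|h\|>R$, the exponent is therefore at most $-R\|h\|/4\le-R^2/8-R\|P_lh\|/8$. Using $\|v\|\ge\|v\|_1/\sqrt d$ on $\bbR^d$, this region contributes at most $e^{-R^2/8}(16\sqrt d/R)^d\le e^{-1250AM}$.

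Let $\cI_l^\circ$ be the contribution of $\|h\|\le R$. It vanishes unless $\cA_l$ meets this ball, in which case $\|\xi_l\|\le R+\|\xi\|\le2R$. Assume that it does, and define
\[
T(h)=\tfrac16\sum_i\psi''(x_i^T\beta_0)(z_i^Th)^3,\qquad \Psi(h)=-T(h)+\tfrac12\tr\{P_l\nabla^2T(h)\}.
\]
Cauchy--Schwarz and (A1) give $\|\nabla^2T(h)\|\le\kappa\|h\|$ for all $h$. Hence $\|\nabla T(h)\|\le\kappa\|h\|^2/2$ and $\|\nabla\Psi(h)\|\le\kappa(\|h\|^2+d)/2$. Since $|\psi'''|\le\psi'$, on the ball we also have
\[
\|\nabla^2D(h)-I-\nabla^2T(h)\|\le C\sup_{\|e\|=1}\sum_i\sigma_i^2(z_i^Th)^2(z_i^Te)^2\le C\kappa^2\|h\|^2 .
\]
Integrating this bound twice and expanding the log determinant, we get $-D(h)+\mathcal J(h)=-\|h\|^2/2+\Psi(h)+O(\delta^2)$ on the ball. With $N$ standard normal on $V_l$, it follows that
\[
\cI_l^\circ=\exp\{\tfrac12(\|\xi\|^2-\varrho_l^2)+O(\delta^2)\}\;\bbE\big[e^{\Psi(\xi_l+N)}1\{\|\xi_l+N\|\le R\}\big].
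\]
As $T$ is cubic, $\bbE T(\xi_l+N)=T(\xi_l)+\frac12\tr\{P_l\nabla^2T(\xi_l)\}$. The trace terms cancel, so $\bbE\Psi(\xi_l+N)=-T(\xi_l)$.

Let $\tilde\Psi$ be $\Psi$ composed with the metric projection onto the ball of radius $3R$. It is $O(\delta)$-Lipschitz. By (F2), both $\Psi(\xi_l+N)$ and $\tilde\Psi(\xi_l+N)$ have variance $O(\delta^2)$. They coincide on $\{\|N\|\le R/2\}$, which has probability above $0.99$. By Chebyshev's inequality their means differ by $O(\delta)$. Applying (F2) to $\tilde\Psi$,
\[
\log\cI_k^\circ\le\tfrac12(\|\xi\|^2-\varrho_k^2)-T(\xi_k)+O(1+\delta^2).
\]
For $l=t$ we have $\|\xi_t\|\le7\sqrt M$. With probability at least $1/2$, both $\|\xi_t+N\|\le R$ and $\Psi(\xi_t+N)\ge-T(\xi_t)-O(\delta)$. Since $|T(\xi_t)|=O(\delta\sqrt M)=o(M)$,
\[
\log\cI_t\ge\tfrac12(\|\xi\|^2-\varrho_t^2)-T(\xi_t)-O(1+\delta^2)\ge-M .
\]
Finally, $|T(\xi_k)-T(\xi_t)|\le O(\delta)\|\xi_k-\xi_t\|\le O(\delta)(\varrho_k+\varrho_t)$. Combining these bounds proves the lemma.
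\end{proof}

The remaining lemmas use the notation of the proof of Theorem \ref{thm:gauss}. Let $\av{\cdot}$ denote expectation under $N_n(0,K)$ reweighted by $\prod_if(\eta_i)/m(K)$. We abbreviate the vector $\ell'(\eta)$ to $\ell'$, and likewise for other functions. Note that $0<\ell'<1$ and $-1/4\le\ell''<0$. Put $\bar\ell=\av{\ell'}$ and $\Gamma(K)=\frac12\av{\ell'\ell'^T+\operatorname{diag}\ell''}$. Gaussian integration by parts gives
\begin{align}
\av{\eta_iF}&=\av{(K\nabla F)_i}+\av{F\,(K\ell')_i},\label{ibp}\\
\tfrac{d}{ds}\log m(K+sK')&=\tr\{K'\,\Gamma(K+sK')\}\qquad(K'\succeq0,\ s>0),\label{heat}
\end{align}
for smooth $F$ which, together with its gradient, has polynomial growth.

\begin{lemma}\label{lem:basic}
If $\|K\|\le1$, then $\av{\|\eta\|^2}\le3n\|K\|$. For all $K$ and all $h\in\bbR^n$,
\begin{equation}\label{rankone}
\frac{(\bar\ell^Th)^2}{2+\|h\|^2/2}-\frac{\|h\|^2}{8}\le\log\frac{m(K+hh^T)}{m(K)}\le\frac{(\bar\ell^Th)^2}{2}.
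\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ibp}, $\av{\|\eta\|^2}=\tr K+\av{\eta^TK\ell'}\le n\|K\|+\av{\|\eta\|^2}/2+n\|K\|^2/2$, which gives the first claim. Let $F(h)=\log\av{\prod_if(\eta_i+h_i)/f(\eta_i)}$. It is concave by (F4), so $F(h)\le\bar\ell^Th$. Jensen's inequality gives $F(h)\ge\bar\ell^Th-\|h\|^2/8$. The ratio in \eqref{rankone} equals $\bbE e^{F(Nh)}$ with $N\sim N(0,1)$. Integrating the two bounds gives the result.
\end{proof}

\begin{lemma}\label{lem:regular}
In case {\rm(i)}, for an absolute constant $C_2$, each $V$ satisfies \eqref{regular} with probability at least $1-Cne^{-6SL}$.
\end{lemma}

\begin{proof}
Write $U=U_V$ and use (F3) with $u=6SL\le6n$. Note that $du\le12S^2gL\le12n^2$. Row signs do not affect singular values, so $\|UU^T-dI\|\le C(\sqrt{dn}+n)$. For $d<n$ this needs only the upper singular value bound. Hence $\|J\|^2\le C(a^2d/n+a^2)\le Ca$. The squared row norms of $U$ are $\chi^2_d$, so $\max_i|J_{ii}|\le Ca$.

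For the last term, let $d\ge1$ and choose the basis with $e_2,\ldots,e_d\perp\beta_0$. By \eqref{null}, $\|U^T\one\|^2/n$ is a $\chi^2_{d-1}$ variable plus $\{\one^Tz(e_1)\}^2/n$. The latter is at most $\|z(e_1)\|^2\sim\chi^2_n$. Thus $|\one^TJ\one|=a\,\big|\|U^T\one\|^2/n-d\big|\le Can$.
\end{proof}

Because $f-1$ is odd, $m(vI)=1$ for every $v\ge0$. The next lemma shows that this identity is stable. It is essential that $[J]$ involves $\|J\|^2$ and not $\|J\|$, since this is what permits $d\gg n$.

\begin{lemma}\label{lem:stein}
If $K=vI+J\succeq0$ with $0<v\le2$, then $|\tr\Gamma(K)|\le Cn[J]$.
\end{lemma}

\begin{proof}
Let $\nu$ be the probability measure with density $f$ relative to $N(0,v)$, and write $\tilde\varphi=\varphi-\nu(\varphi)$. We solve a Stein equation by the generator method of Barbour (1990). The diffusion
\[
dY_u=\{-Y_u+v\ell'(Y_u)\}\,du+\sqrt{2v}\,dW_u,\qquad Y_0=s,
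\]
has invariant law $\nu$. Its flow satisfies $\partial_sY_u=\exp[-\int_0^u\{1-v\ell''(Y_{u'})\}du']\le e^{-u}$. All derivatives of $\ell$ are bounded, so differentiating this formula gives $|\partial_s^2Y_u|+|\partial_s^3Y_u|\le Ce^{-u}$. For smooth $\varphi$ with bounded derivatives of the orders used, $h(s)=\int_0^\infty\partial_s\bbE\varphi(Y_u)\,du$ therefore satisfies
\[
\{s-v\ell'(s)\}h(s)-vh'(s)=\tilde\varphi(s),\qquad \|h^{(i)}\|_\infty\le C\max_{1\le j\le i+1}\|\varphi^{(j)}\|_\infty\quad(i=0,1,2).
\]
Apply \eqref{ibp} to $h(\eta_i)F$ and use this equation to obtain
\begin{equation}\label{stein}
\av{\tilde\varphi(\eta_i)F}=J_{ii}\av{h'(\eta_i)F}+\av{h(\eta_i)F\,(J\ell')_i}+\av{h(\eta_i)(K\nabla F)_i}.
\end{equation}

Suppose that $\varphi',\varphi'',\chi,\chi'$ are bounded by absolute constants. Take $F=(J\chi(\eta))_i$ and sum over $i$. The first two sums are $O(n\|J\|^2)$ by Cauchy--Schwarz. In the third, $(K\nabla F)_i=vJ_{ii}\chi'(\eta_i)+\sum_jJ_{ij}^2\chi'(\eta_j)$, and $\sum_{i,j}J_{ij}^2\le n\|J\|^2$. Hence
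\begin{equation}\label{second}
|\av{\tilde\varphi(\eta)^TJ\chi(\eta)}|\le Cn[J].
\end{equation}

Now let $\varphi_0=f''/f=(1-\psi)(1-2\psi)$, with Stein solution $h_0$. Since $f''$ is odd, $\nu(\varphi_0)=0$. Taking $F=1$ in \eqref{stein},
\[
2\tr\Gamma(K)=\sum_i\av{\varphi_0(\eta_i)}=\sum_iJ_{ii}\av{h_0'(\eta_i)}+\av{h_0^TJ\ell'}.
\]
The first sum on the right is $O(n[J])$. For the other term, write
\[
h_0^TJ\ell'=(\widetilde{\ell'})^TJh_0+\nu(\ell')\,\tilde h_0^TJ\one+\nu(\ell')\nu(h_0)\,\one^TJ\one .
\]
Apply \eqref{second} with $(\varphi,\chi)=(\ell',h_0)$ and $(h_0,1)$. The last term is $O(n[J])$ by definition.
\end{proof}

\begin{lemma}\label{lem:null}
Let $e$ be a unit vector orthogonal to $V$ and to $\beta_0$, and let $\cR=m_{V+\bbR e}/m_V$. When $V$ is regular, $\bbE(\cR^{\pm1}\mid U_V)\le e^{Ca^2}$.
\end{lemma}

\begin{proof}
Condition on $U_V$, and put $K=K_V$ and $z=z(e)\sim N_n(0,I)$. If a positive variable $\cR$ satisfies $|\log\cR|\le CaY$ with $\bbE e^{Y/8}\le C$, then $|e^s-1-s|\le s^2e^{|s|}$ gives
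\begin{equation}\label{transfer}
\bbE\cR^{\pm1}=1\pm\bbE\log\cR+O(a^2).
\end{equation}

\emph{Case (i).} By \eqref{rankone} with $h=\sqrt{a/n}\,z$, we may take $Y=\{(\bar\ell^Tz)^2+\|z\|^2\}/n$. By \eqref{transfer}, it suffices to show that $\bbE\cR=1+O(a^2)$. Averaging over $z$ first,
\[
\bbE\cR=\bbE\,m\big(K+(aN^2/n)I\big)/m(K),\qquad N\sim N(0,1).
\]
By \eqref{heat}, \eqref{regular} and Lemma \ref{lem:stein}, $|\frac{d}{ds}\log m(K+sI)|\le Can$ for $0<s\le1$. For all $s$ it is at most $n$, since $|f''/f|\le1$. The absolute logarithm of the last ratio is thus at most $W=Ca^2N^2+aN^21\{aN^2>n\}$. We have both $W\le Ca^2(N^2+N^4)$ and $W\le N^2/4$. Hence $|\bbE\cR-1|\le\bbE We^W\le Ca^2$.

\emph{Case (ii).} Let $\Gamma_0=(\one\one^T-I)/8$. Since $\ell'=(1-\theta)/2$ and $\ell''=-(1-\theta^2)/4$, for any covariance $K'$,
\[
8\{\Gamma(K')-\Gamma_0\}=\av{\theta\theta^T+\operatorname{diag}\theta^2-\one\theta^T-\theta\one^T}.
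\]
Let $\|K'\|\le2a$. Lemma \ref{lem:basic} gives $\av{\|\theta\|^2}\le Can$. The function $\theta(s)/s$ and its derivative are bounded, so \eqref{ibp} with $F=\theta(\eta_i)/\eta_i$ gives $\|\av{\theta}\|\le Ca\sqrt n$. In trace norm, therefore,
\begin{equation}\label{tracenorm}
\|\Gamma(K')-\Gamma_0\|_{\rm tr}\le Can .
\end{equation}

Put $P=P_V$, $u=(I-P)z/\|(I-P)z\|$ and $P'=P+uu^T$. Write $\cR=\cR_1\cR_2$, where
\[
\cR_1=m(a_dP')/m(a_dP),\qquad \cR_2=m(a_{d+1}P')/m(a_dP').
\]
We have $a_{d+1}\le2a$ and $a_{d+1}-a_d=a_d/(n-d-1)$. By \eqref{heat} and \eqref{tracenorm}, for every $u$,
\begin{equation}\label{rescale}
\log\cR_2=\frac{a_d\tr(P'\Gamma_0)}{n-d-1}+O(a^2)=O(a).
\end{equation}
The vector $u$ is uniform on the unit sphere of the range of $I-P$. Since $\tr\Gamma_0=0$, we have $\bbE u^T\Gamma_0u=-\tr(P\Gamma_0)/(n-d)$. Hence
\begin{equation}\label{drift}
\bbE\log\cR_2=\frac{a_d\tr(P\Gamma_0)}{n-d}+O(a^2).
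\end{equation}

For $\|w\|^2\le n$, the spherical bound $\bbE e^{sw^Tu}\le e^{s^2\|w\|^2/(2n-2d)}\le e^{s^2}$ gives $\bbE e^{(w^Tu)^2/8}\le\sqrt2$. So \eqref{transfer} applies to $\cR_1$ and $\cR$, with $Y=1+(\bar\ell^Tu)^2$, by \eqref{rankone} and \eqref{rescale}. Next, $\cR_1=\bbE_\gamma\av{e^{\Phi(\gamma)}}$, where $\gamma\sim N(0,a_d)$ and $\Phi(s)=\sum_i\{\ell(\eta_i+su_i)-\ell(\eta_i)\}$. The function $\Phi$ is concave, and its derivatives of orders two to four are bounded by $C$. For $|s|\le|\gamma|$,
\[
|(e^\Phi)^{(4)}(s)|\le C(1+|\ell'^Tu|+|\gamma|)^4e^{|\gamma\,\ell'^Tu|}.
\]
Expand $e^{\Phi(\gamma)}$ to third order. The odd terms have mean zero, and the remainder has mean $O(a^2)$ by the spherical bound with $w=\ell'(\eta)$. Using \eqref{tracenorm},
\[
\bbE\cR_1=1+a_d\,\bbE u^T\Gamma(K)u+O(a^2)=1-\frac{a_d\tr(P\Gamma_0)}{n-d}+O(a^2).
\]
By \eqref{transfer} and \eqref{drift}, the first-order terms cancel and $\bbE\log\cR=O(a^2)$. A last use of \eqref{transfer} finishes the proof.
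\end{proof}

\begin{lemma}\label{lem:signal}
Let $k\in\cM$ with $k\not\supseteq t$, and let $c_1$ be small enough in terms of $B$. There is $c_B>0$, depending only on $B$, such that outside an event of probability $Ce^{-2\Delta L}$, regularity of $V_k$ implies
\[
\log(m_{V_k^+}/m_{V_k})\ge c_Ban\rho_k^2-\Delta L .
\]
\end{lemma}

\begin{proof}
Write $\beta_0=\beta_*+\rho e$, where $\beta_*\in V_k$, $\rho=\rho_k\le B$, and $e\perp V_k$ is a unit vector. Put $U=U_{V_k}$, $K=K_{V_k}$, $z=z(e)$ and $\eta^*=z(\beta_*)$. The vector $\eta^*$ is a function of $U$. Each row of $(U,z)$ has density $f(\eta_i^*+\rho z_i)$ relative to the standard normal law. Given $U$, the $z_i$ are thus independent, with densities proportional to $f(\eta_i^*+\rho s)e^{-s^2/2}$. Integration by parts and $f\le2$ show that their conditional means $\bar z_i$ satisfy
\[
\rho\,\bbE_N\psi'(\eta_i^*+\rho N)\le\bar z_i=\rho\,\bbE\{\ell'(\eta_i^*+\rho z_i)\mid U\}\le\rho,\qquad N\sim N(0,1).
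\]
Every exponential tilt of these densities has variance at most one by (F4). Hence $\bbE(e^{s(z_i-\bar z_i)}\mid U)\le e^{s^2/2}$.

Since $\Delta\le2S$, we may discard events of probability $Ce^{-6SL}$. By (F3) we may assume that $\|z\|^2\le25n$ and $\|\eta^*\|^2\le25B^2n$. Then at least $3n/4$ indices have $|\eta_i^*|\le10B$, and hence $\bar z_i\ge\rho\psi'(11B)/2$. By Lemma \ref{lem:basic}, at least $3n/4$ indices have $\av{\eta_i^2}\le12$, and hence $\bar\ell_i=\av{\psi(-\eta_i)}\ge\psi(-5)/2$. All $\bar z_i$ and $\bar\ell_i$ are positive, so
\[
\bar\ell^T\bar z\ge2c'n\rho,\qquad c'=\psi(-5)\psi'(11B)/16 .
\]

Put $w=\bar\ell$ in case (i) and $w=(I-P)\bar\ell$ in case (ii), where $P=P_{V_k}$. We claim that $w^T\bar z\ge c'n\rho$, which needs proof only in case (ii). With $U_i$ the $i$th row of $U$, the vectors $\bar z_iU_i$ are independent. They are centred, since $\bbE z_iU_i=0$ by orthogonality. For a unit vector $\alpha$, we have $|\bar z_iU_i^T\alpha|\le\rho|U_i^T\alpha|$, and $|U_i^T\alpha|$ is distributed as $|N|$. The sub-Gaussian Hoeffding inequality, on a $\frac12$-net of at most $5^M$ points, gives $\|U^T\bar z\|\le C\rho\sqrt{nM}$ with probability at least $1-e^{-6M}$. By (F3), we may also assume that the least singular value of $U$ is at least $\sqrt n/2$. Then $|\bar\ell^TP\bar z|\le C\rho\sqrt{nM}\le c'n\rho$ for small $c_1$, which proves the claim.

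The vector $w$ is a function of $U$, and $\|w\|^2\le n$. Except with probability $e^{-2\Delta L}$, we have $w^T(z-\bar z)\ge-2\sqrt{n\Delta L}$, and hence
\[
(w^Tz)^2\ge c'^2n^2\rho^2/2-4n\Delta L .
\]
Apply \eqref{rankone} with $h=\sqrt{a/n}\,z$ in case (i), and with $h=\sqrt{a_d}\,(I-P)z/\|(I-P)z\|$ in case (ii). In both cases $\|h\|^2\le25a$ and $(\bar\ell^Th)^2\ge a(w^Tz)^2/(25n)$. In case (ii), replacing $a_d$ by $a_{d+1}$ costs $O(a)$, by the deterministic bound \eqref{rescale}. Therefore
\[
\log\frac{m_{V_k^+}}{m_{V_k}}\ge\frac{a(w^Tz)^2}{100n}-Ca\ge\frac{c'^2}{200}\,an\rho^2-\Delta L .\qedhere
\]
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Barbour, A. D. (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

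Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51. arXiv:2112.15042.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. \emph{J. R. Stat. Soc. B} 68.

Ibrahim, J. G. and Laud, P. W. (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. \emph{J. Amer. Statist. Assoc.} 86.

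Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lee, K. and Cao, X. (2019). Bayesian group selection in logistic regression with application to MRI data analysis. arXiv:1912.01833.

Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Meier, L., van de Geer, S. and B\"uhlmann, P. (2008). The group lasso for logistic regression. \emph{J. R. Stat. Soc. B} 70.

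Narisetty, N. N., Shen, J. and He, X. (2019). Skinny Gibbs: a consistent and scalable Gibbs sampler for model selection. \emph{J. Amer. Statist. Assoc.} 114.

Rissanen, J. (1996). Fisher information and stochastic complexity. \emph{IEEE Trans. Inform. Theory} 42.

Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175.

Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Vol.~I. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. \emph{Bayesian Anal.} 10.

Yang, X. and Narisetty, N. N. (2020). Consistent group selection with Bayesian high dimensional modeling. \emph{Bayesian Anal.} 15.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}.
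\par}
\end{document}
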